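# How Much Flow Can Be Made Noncrossing by Reordering the Layers of a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The noncrossing flow problem assumes that the vertices in each layer of a network come in a prescribed order. We ask how much flow can be sent without crossings when these orders may be chosen as well. We consider layered networks with one source, one sink, integer capacities and maximum flow value $F$. We first construct, for every $F$, a network of size $2^{O(F)}$ in which no choice of orders allows more than three units. Then we show that $\min\{F,3\}$ units can always be sent, so this is the exact guarantee when the number of layers is unrestricted. Next we prove that in a network with $L$ layers some choice of orders allows at least $4^{-L^2}\sqrt F$ units. The order $\sqrt F$ is best possible for every fixed $L\ge4$. Our construction also gives acyclic digraphs with arbitrarily many arc-disjoint $s,t$-paths in which no planar subdigraph has five such paths.

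*Keywords:* Network flows, layered networks, noncrossing flow, level planarity, planar subgraphs.

## 1. Introduction

Flows in layered networks describe the movement of a resource over time. When the resource travels on a single track, as quay cranes do, two arcs that cross cannot both be used. Altınel, Aras, Şuvak and Taşkın [2] introduce the minimum cost noncrossing flow problem (MCNFP) to model this restriction. They discuss its complexity, formulate it as a mixed-integer program, and use the ordinary minimum cost flow problem (MCFP) as a relaxation. Throughout their work, the order of the vertices in each layer is part of the input.

Part of the flow lost to crossings is then caused by unfortunate orders, and part by the network itself. In this work we measure the second part: *if every layer may be reordered, how much of a maximum flow can be made noncrossing?* For one source, one sink, integer capacities and maximum flow value $F$, we obtain two answers.

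i. If the number of layers is unrestricted, the guaranteed amount is exactly $\min\{F,3\}$ (Corollary 2).

ii. For every fixed number $L\ge4$ of layers, the guaranteed amount is $\Theta(\sqrt F)$, where the constant in the lower bound depends on $L$ (Corollary 4).

Several related problems have been studied. Maximum flows with prescribed conflicts are considered in [11], and flows that must decompose into disjoint paths in [10]. Uncrossed multiflows are considered in [3], where the graph is planar and its embedding is fixed. Choosing the orders of layers is a classical subject in graph drawing: an algorithm that tests whether all crossings can be avoided is given in [7], and the largest crossing-free subgraph on two layers is treated in [5]. These two works concern arcs rather than flow values.

Two results come closer to our question. Suppose that a network consists of an uncapacitated out-tree and in-tree whose leaves are matched by $F$ arcs of unit capacity, a structure known as a tanglegram [4]. Then the Erdős–Szekeres theorem on monotone subsequences [6] gives $\sqrt F$ noncrossing units, after possibly reflecting one tree. Our second answer extends this order of magnitude to all networks with a fixed number of layers. For infinite undirected graphs, Kurkofka [8] proves that every infinitely edge-connected graph has a planar infinitely edge-connected minor. Our first answer shows that finite acyclic digraphs and their subdigraphs behave very differently. We know of no earlier study of the question itself.

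Section 2 motivates the problem and Section 3 fixes the notation. We construct the networks that resist reordering in Section 4, and treat flows of at most three units in Section 5. Section 6 develops a rounding procedure, from which we derive the square root bound in Section 7. Section 8 concludes.

## 2. Flow scheduling with adjustable positions

In the crane scheduling application of [2], a layer is a snapshot of the quay, and its order records the positions of vessels and parking areas. These positions result from earlier planning decisions, which can matter a great deal.

Consider a network with six layers, whose four inner layers have vertices $1,\dots,a$ from bottom to top. Join the source to all of layer 2, and all of layer 5 to the sink. Between layers 2 and 3, and again between layers 4 and 5, join $i$ to $a+1-i$. Give all these arcs capacity $a$. Finally, join layers 3 and 4 by all $a^2$ arcs, with unit capacities.

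The maximum flow value is $a^2$. A noncrossing flow can use only one arc of each reversing matching, so its value is at most 1. However, after layers 2 and 5 are turned upside down, $a$ parallel paths are available.

We grant the planner the greatest possible freedom of this kind: every layer may be ordered independently. Our upper bounds therefore remain valid when only some orders are admissible. Our lower bounds require the full freedom.

## 3. Notation and terminology

A *network* $N$ is an acyclic digraph without parallel arcs, with a source $s$ and a sink $t$, in which every vertex lies on a directed $s,t$-path. The other vertices are *inner*. Each arc $e$ has a capacity $u_e$, which is a nonnegative integer unless stated otherwise.

A *flow* $f$ is a nonnegative function on the arcs that is conserved at the inner vertices. It is *feasible* if $f\le u$. Its *support* consists of the arcs with $f_e>0$, and it *uses* these arcs and their ends. We write $F(N)$ for the maximum value of a feasible flow. We apply flow decomposition, flow integrality and the max-flow min-cut theorem [1] without further comment.

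A network is *layered* if its vertices are partitioned into layers $V_1=\{s\},V_2,\dots,V_L=\{t\}$ and each arc leads from a layer to the next. Missing arcs correspond to arcs of capacity zero in [2]. A *layout* is a linear order on each layer. Two arcs $(i_1,j_1)$ and $(i_2,j_2)$ between the same layers *cross* if $i_1<i_2$ and $j_1>j_2$, or vice versa. A flow is *noncrossing* if no two arcs of its support cross. The quantity we study is

$$\nu(N)=\text{the largest value of a feasible flow that is noncrossing for some layout.}$$

A flow in an arbitrary network is *$s,t$-planar* if its support, together with an extra edge $st$, is a planar graph. Let $p(N)$ be the largest value of a feasible $s,t$-planar flow. The straight-line drawing of a noncrossing flow has no crossings, and the edge $st$ can be drawn around it. Hence every layered network satisfies

$$\nu(N)\le p(N)\le F(N).\tag{1}$$

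Two operations change neither $F$ nor $p$. The first replaces an arc of capacity $u_e>0$ by $u_e$ paths of two unit-capacity arcs. The second subdivides an arc.

Subdivision turns any network into a layered one. Put $v$ in layer $l+1$ if the longest $s,v$-path has $l$ arcs, and subdivide the arcs that skip layers. If the longest $s,t$-path has $\ell$ arcs, this gives $\ell+1$ layers and multiplies the number of arcs by at most $\ell$.

Finally, $K_a$ denotes the four-layer network with $|V_2|=|V_3|=a$ and all possible arcs. The arcs from $V_2$ to $V_3$ have capacity 1, and the others have capacity $a$. The unit arcs $(i,j)$ of a noncrossing flow have distinct sums $i+j$, and a planar bipartite graph on $2a$ vertices has at most $4a$ edges. Thus

$$F(K_a)=a^2,\qquad \nu(K_a)\le 2a-1,\qquad p(K_a)\le4a.\tag{2}$$

## 4. The limits of reordering

We first define an operation that can increase $F$ without increasing $p$. Let $G$, $H$ and $R$ be networks and let $m\ge1$. Inserting a copy of a network *from $v$ to $w$* means identifying its source with $v$ and its sink with $w$. The network $\Gamma(G,H,R,m)$ has source $s$ and sink $t$, and consists of

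a. two *lanes* $a_1\to\dots\to a_m$ and $b_1\to\dots\to b_m$, whose arcs have capacity $F(G)+F(H)$,

b. a copy $G'$ of $G$ from $s$ to $a_1$, and a copy $H'$ of $H$ from $a_m$ to $t$,

c. a copy $H''$ of $H$ from $s$ to $b_1$, and a copy $G''$ of $G$ from $b_m$ to $t$,

d. for $i=1,\dots,m$, a copy $R_i$ of $R$, called a *rung*, from $a_i$ to $b_{m+1-i}$.

When $F(G)>F(H)$, a maximum flow has to move its surplus from the first lane to the second. The rungs meet the two lanes in opposite orders, and this will obstruct planarity. The recursive use of two copies in series with a bypass resembles the construction of the Farey graph (see [8]), which however is planar.

**Proposition 1.** *If $0\le F(G)-F(H)\le mF(R)$, then $\Gamma=\Gamma(G,H,R,m)$ satisfies*

$$F(\Gamma)=F(G)+F(H),\qquad p(\Gamma)\le\max\{p(G),\,2p(H)+p(R)\}.$$

*Proof.* At most $F(G)+F(H)$ units can leave $s$. To attain this value, send $F(G)$ units through each of $G'$ and $G''$, send $F(H)$ units through each of $H'$ and $H''$, and distribute $F(G)-F(H)$ units over the rungs. The lanes have enough capacity to complete this to a feasible flow.

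Now let $f$ be a feasible $s,t$-planar flow in $\Gamma$.

**Claim 1.** *The restriction of $f$ to each inserted copy is an $s,t$-planar flow of that copy, with respect to its own source and sink.*

*Proof.* Suppose that a copy from $v$ to $w$ carries flow. The support of $f$ contains an $s,v$-path and a $w,t$-path, possibly trivial. By acyclicity, they are disjoint and avoid the inner vertices of the copy. Together with the extra edge $st$, they form a subdivision of an extra edge $vw$. The support within the copy, with this extra edge, is therefore planar. □

If $H''$ carries no flow, all of $f$ passes through $G'$. If $H'$ carries no flow, all of $f$ passes through $G''$. In both cases the value of $f$ is at most $p(G)$ by Claim 1.

Suppose that both $H'$ and $H''$ carry flow. The first lane can be entered only at $a_1$, so $f$ uses $G'$ and every arc of that lane. The second lane can be left only at $b_m$, so $f$ uses every arc of that lane and $G''$. The support thus contains an undirected cycle that visits

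$$s,\ a_1,\dots,a_m,\ t,\ b_m,\dots,b_1$$

in this order. Assume that two rungs $R_i$ and $R_j$ with $i<j$ carry flow. The six vertices

$$s,\quad a_i,\quad a_j,\quad t,\quad b_{m+1-i},\quad b_{m+1-j}$$

appear on the cycle in this order. The extra edge $st$, a flow path in $R_i$ and a flow path in $R_j$ join the three opposite pairs. They are disjoint, and meet the cycle only at their ends. We obtain a subdivision of $K_{3,3}$, a contradiction.

Hence at most one rung carries flow. The value of $f$ is the sum of the amounts in $H'$, in $H''$ and in the rungs. By Claim 1 it is at most $2p(H)+p(R)$. □

**Proposition 2.** *For all integers $d,j\ge0$ there is a layered network $N$ with unit capacities and $2^{O(d)}$ arcs such that*

$$F(N)=\sum_{i=0}^{j}\binom di\qquad\text{and}\qquad \nu(N)\le2^{j+1}-1.$$

*Proof.* Let $E$ be a single arc of unit capacity. Put $T_{0,j}=T_{d,0}=E$, and for $j\ge1$ let

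$$T_{d+1,j}=\Gamma(T_{d,j},\,T_{d,j-1},\,E,\,2^d).$$

We show by induction on $d$ that $F(T_{d,j})=\sum_{i\le j}\binom di$ and $p(T_{d,j})\le2^{j+1}-1$. Both hold if $d=0$ or $j=0$. In the induction step, Proposition 1 applies because $F(T_{d,j})-F(T_{d,j-1})=\binom dj\le2^d$. The first formula then follows from Pascal's rule, and the second from $2(2^j-1)+1=2^{j+1}-1$.

The capacities in $T_{d,j}$ are at most $2^d$. It has at most $7^d$ arcs, since $4\cdot7^d+3\cdot2^d\le7^{d+1}$. The two operations of Section 3 turn it into a layered network with unit capacities and at most $(2\cdot14^d)^2$ arcs. Now apply (1). □

**Corollary 1.** *The following hold, with unit capacities in each case.*

i. *For every integer $F\ge1$ there is a layered network $N$ with $2^{O(F)}$ arcs, $F(N)=F$ and $\nu(N)\le3$.*

ii. *No planar subdigraph of this network contains five arc-disjoint $s,t$-paths.*

iii. *For every fixed $\varepsilon>0$ there are layered networks $N$ with arbitrarily large $F(N)$, size polynomial in $F(N)$, and $\nu(N)\le2F(N)^\varepsilon$.*

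*Proof.* i. Take $j=1$ and $d=F-1$ in Proposition 2.

ii. Let $p'$ be the largest value of a feasible flow with planar support. The operations of Section 3 do not change $p'$. Repeat the proof of Proposition 1 with $p'$ in place of $p$. The analogue of Claim 1 is immediate. Three rungs that carry flow form a subdivision of $K_{3,3}$ with the cycle, so

$$p'(\Gamma)\le\max\{p'(G),\,2p'(H)+2p'(R)\}.$$

By induction, $p'(T_{d,1})\le4$.

iii. Fix an integer $r\ge\max\{2,2^{1/\varepsilon}\}$ and take $d=rj$ with $j\ge1$. Then $F(N)\ge\binom{rj}{j}\ge r^j$. Hence $2^j\le F(N)^\varepsilon$ and $2^d\le F(N)^r$. □

## 5. A special case without loss

The constant 3 in Corollary 1 cannot be lowered.

**Proposition 3.** *In a layered network, every integral flow of value at most three is noncrossing for some layout.*

*Proof.* The zero flow is trivial. Otherwise, decompose the flow into unit paths. Capacities play no role, so by repeating a path we may assume that there are exactly three paths.

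Call a vertex *busy* if at least two units pass through it. The source and the sink are busy, and each layer has at most one busy vertex. Any two busy vertices lie on a common path of the decomposition. By joining consecutive busy vertices along such paths, we obtain an $s,t$-path $P_2$ in the support that visits all of them. Subtract one unit along $P_2$, and decompose the rest into unit paths $P_1$ and $P_3$.

In a given layer, let $v_i$ be the vertex of $P_i$. If $v_1=v_3$, this vertex is busy and so equals $v_2$. The layer can therefore be ordered so that $v_1\le v_2\le v_3$. When this is done in every layer, no two arcs of the three paths cross. □

**Corollary 2.** *Among all layered networks with integer capacities and maximum flow value $F$, the minimum of $\nu(N)$ is $\min\{F,3\}$.*

*Proof.* Apply Proposition 3 to a feasible integral flow of value $\min\{F,3\}$. The matching upper bound follows from (1) and Corollary 1. □

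Proposition 3 also applies in the setting of [2], where arcs have costs and inner vertices may have supplies and demands.

**Corollary 3.** *Consider a feasible MCFP on a layered network with integer capacities, supplies and demands, whose costs do not depend on the layout. If the total supply is at most three, then for some layout the MCNFP has the same optimal value as the MCFP.*

*Proof.* An integral optimal solution consists of at most three unit paths. Extend them to $s$ and $t$ through auxiliary vertices and arcs, apply Proposition 3, and delete the extensions. □

## 6. Concentrating a flow on few vertices

To prove a lower bound that grows with $F$, we will extract many flows with disjoint sets of inner vertices. Each extraction destroys all other flow through the vertices it uses. We therefore need flows whose vertices have small total throughput.

In this section $f$ is a flow on a layered graph. Until the end of Proposition 4, we allow several sources in $V_1$ and several sinks in $V_L$. The *throughput* $f(v)$ is the outflow of $v$, or its inflow if $v\in V_L$. We delete the vertices of throughput zero and write $f(X)=\sum_{v\in X}f(v)$. We also fix a strict total order $\prec$ on all vertices such that $v\prec w$ implies $f(v)\le f(w)$.

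For a path $P=(v_l,\dots,v_r)$ from $V_l$ to $V_r$, where $l<r$, put

$$\mu(P)=\frac{f_{v_lv_{l+1}}\cdots f_{v_{r-1}v_r}}{f(v_{l+1})\cdots f(v_{r-1})}.$$

Summing over one vertex at a time and using conservation shows that the paths from $x\in V_l$ to $V_r$ have total $\mu$-weight $f(x)$. Likewise, the paths from $V_l$ to $z\in V_r$ have total $\mu$-weight $f(z)$.

Let $h(x,z)$ be the total $\mu$-weight of the $x,z$-paths all of whose intermediate vertices precede both $x$ and $z$ in $\prec$. Then

$$\sum_{z\in V_r}h(x,z)\le f(x),\qquad \sum_{x\in V_l}h(x,z)\le f(z).\tag{3}$$

If $r\ge l+2$, splitting each such path at its $\prec$-largest intermediate vertex gives

$$h(x,z)=\sum_{w\prec x,\ w\prec z}\frac{h(x,w)\,h(w,z)}{f(w)},\tag{4}$$

where $w$ ranges over the layers strictly between $V_l$ and $V_r$.

The next proof rounds an extreme point by matching its fractional variables to constraints. This idea is borrowed from Lenstra, Shmoys and Tardos [9].

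**Proposition 4.** *Let $X\subseteq V_l$ and $Z\subseteq V_r$, where $l<r$. Put $k=r-l-1$ and $M=f(X)+f(Z)$. Suppose that $0\le d(x,z)\le h(x,z)$ for all $x\in X$ and $z\in Z$. Then there is a flow $g$ from $X$ to $Z$, conserved in the $k$ intermediate layers, such that*

i. *each $x\in X$ sends $\sum_z d(x,z)$ units and each $z\in Z$ receives $\sum_x d(x,z)$ units,*

ii. *$g\le3^kf$,*

iii. *the set $U$ of intermediate vertices used by $g$ satisfies $f(U)\le(7^k-1)M/3$.*

*Proof.* We use induction on $k$. If $k=0$, then $h(x,z)=f_{xz}$ and we take $g_{xz}=d(x,z)$.

Let $k\ge1$. Throughout the proof, $x$ ranges over $X$ and $z$ over $Z$. For an intermediate vertex $w$, put

$$d(x,w,z)=\frac{d(x,z)}{h(x,z)}\cdot\frac{h(x,w)\,h(w,z)}{f(w)}$$

if $w\prec x$, $w\prec z$ and $h(x,z)>0$. Otherwise put $d(x,w,z)=0$. By (4),

$$\sum_w d(x,w,z)=d(x,z).\tag{5}$$

Fix an intermediate layer $V_q$. Let $Q$ consist of those $w\in V_q$ for which some $d(x,w,z)$ is positive. For $w\in Q$ define

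$$\eta_w=\max\Big\{\sum_x h(x,w),\ \sum_z h(w,z)\Big\}.$$

By (3), we have $0<\eta_w\le f(w)$ and $\sum_{w\in Q}\eta_w\le M$. Consider the linear program

$$\begin{aligned}
\min\quad&\sum_{w\in Q}\eta_w\lambda_w\\
\text{s.t.}\quad&\sum_{w\in Q}\lambda_w\sum_z d(x,w,z)=\sum_{w\in Q}\sum_z d(x,w,z)&&x\in X,\\
&\sum_{w\in Q}\lambda_w\sum_x d(x,w,z)=\sum_{w\in Q}\sum_x d(x,w,z)&&z\in Z,\\
&0\le\lambda_w\le f(w)/\eta_w&&w\in Q.
\end{aligned}\tag{6}$$

Its feasible region is bounded and contains the all-ones vector. So it has an optimal extreme point $\lambda$ of objective value at most $M$. Let $W=\{w\in Q:\lambda_w>0\}$.

**Claim 2.** $f(W)\le2M$.

*Proof.* If $\lambda_w$ is at its upper bound, then $f(w)=\eta_w\lambda_w$. These vertices have total throughput at most $M$.

Now consider the variables that lie strictly between their bounds. Since $\lambda$ is an extreme point, their columns in the equality system are linearly independent. A suitable choice of rows therefore gives a nonsingular square matrix with these columns. A nonzero term of its determinant assigns to each such $w$ a different row $v\in X\cup Z$ in which the column of $w$ is nonzero. A nonzero entry implies $w\prec v$, and hence $f(w)\le f(v)$. These vertices also have total throughput at most $M$. □

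For $w\in W$ define

$$d'(x,w)=\lambda_w\sum_z d(x,w,z),\qquad d''(w,z)=\lambda_w\sum_x d(x,w,z).$$

Then

$$d'(x,w)\le\frac{f(w)}{\eta_w}\cdot\frac{h(x,w)\sum_z h(w,z)}{f(w)}\le h(x,w),$$

and symmetrically $d''(w,z)\le h(w,z)$. The induction hypothesis thus applies to $(X,W,d')$ and $(W,Z,d'')$. They have $i=q-l-1$ and $k-1-i$ intermediate layers, respectively. By Claim 2, both $f(X)+f(W)$ and $f(W)+f(Z)$ are at most $3M$.

The first resulting flow delivers $\lambda_w\sum_{x,z}d(x,w,z)$ units to $w$, and the second takes the same amount from $w$. They combine into a flow $g^q$ from $X$ to $Z$ with

$$g^q\le(3^i+3^{k-1-i})f.$$

The intermediate vertices used by $g^q$ have total throughput at most

$$2M+(7^i-1)M+(7^{k-1-i}-1)M=(7^i+7^{k-1-i})M.$$

Let $g$ be the sum of the flows $g^q$ over all intermediate layers, with $g^q=0$ when $Q$ is empty. Part (i) follows from (5) and the equalities in (6). Summing the last two bounds over $i=0,\dots,k-1$ gives $g\le(3^k-1)f$ and $f(U)\le(7^k-1)M/3$. □

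We now return to a single source and a single sink.

**Proposition 5.** *Let $f$ be a flow of value $F>0$ in a layered network with $k\ge1$ inner layers. Let $x$ be an inner vertex of maximum throughput, and put $\theta=f(x)$. Then there is a flow $g\le f$ of value $\theta^2/(4^kF)$ that passes entirely through $x$, and whose set $U$ of inner vertices satisfies $f(U)\le7^k\theta$.*

*Proof.* Note that $\theta\le F$. Split $s$ into two sources $s'$ and $s''$, giving $s'$ the fraction $\theta/F$ of the flow on each arc that leaves $s$. Split $t$ into $t'$ and $t''$ in the same way. Now $s'$, $x$ and $t'$ all have throughput $\theta$. We may therefore choose $\prec$ so that all other inner vertices precede these three.

Every $s',x$-path then counts towards $h(s',x)$. The $s,x$-paths had total $\mu$-weight $\theta$ before the split, so $h(s',x)=\theta^2/F$. Likewise, $h(x,t')=\theta^2/F$.

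Apply Proposition 4 to $(\{s'\},\{x\})$ and to $(\{x\},\{t'\})$, with $d=\theta^2/F$. In both cases $M=2\theta$ and there are at most $k-1$ intermediate layers. Joining the two flows at $x$ gives an $s,t$-flow of value $\theta^2/F$ that is at most $3^{k-1}f$. Its inner vertices have total throughput at most

$$\theta+\tfrac43(7^{k-1}-1)\theta\le7^k\theta.$$

Divide this flow by $4^k$. □

## 7. Networks with a fixed number of layers

The next proposition bounds the flow on each arc by a square root. This form is invariant under scaling, which lets the induction handle fractional flows.

**Proposition 6.** *Let $f$ be a flow of value $F>0$ in a layered network with $k$ inner layers, and put $c_k=14^{-k(k+1)/2}$. For some layout there is a noncrossing flow $\varphi$ of value at least $c_k\sqrt F$ with $\varphi_e\le\sqrt{f_e}$ on every arc.*

*Proof.* We use induction on $k$. If $k=0$, the network is a single arc, and we send $\sqrt F$ units along it.

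Let $k\ge1$ and $f^1=f$. As long as $f^i$ is nonzero, apply Proposition 5 to it, obtaining $x_i$, $\theta_i$, $g^i$ and $U_i$. Then decompose $f^i$ into path flows, delete those that meet $U_i$, and call the remainder $f^{i+1}$.

The sets $U_i$ are nonempty and pairwise disjoint, so the process stops. Step $i$ deletes at most $f^i(U_i)\le7^k\theta_i$ units, and all $F$ units are eventually deleted. Hence

$$\sum_i\theta_i\ge F/7^k.\tag{7}$$

Each $f^i$ has value at most $F$, so $g^i$ has value at least $\theta_i^2/(4^kF)$.

Since $g^i$ passes entirely through $x_i$, it consists of an $s,x_i$-flow and an $x_i,t$-flow of the same value. The support of each is a layered network with fewer than $k$ inner layers. Apply the induction hypothesis to both, scale the two results down to a common value, and join them at $x_i$. This gives a layout of $U_i\cup\{s,t\}$ and a noncrossing flow $\varphi^i$ on these vertices. It satisfies $\varphi^i_e\le\sqrt{g^i_e}\le\sqrt{f_e}$ and has value at least

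$$c_{k-1}\,\frac{\theta_i}{2^k\sqrt F}.$$

In each inner layer, place the vertices of $U_1$ at the bottom, those of $U_2$ above them, and so on, keeping the order within each $U_i$. Put the unused vertices on top. Arcs of two different flows $\varphi^i$ do not cross: either they share $s$ or $t$, or both ends of one lie below the corresponding ends of the other. The supports are also arc-disjoint, because every arc has an inner end.

Thus $\varphi=\sum_i\varphi^i$ is noncrossing and satisfies the arc bounds. By (7), its value is at least $c_{k-1}14^{-k}\sqrt F=c_k\sqrt F$. □

**Corollary 4.** *Every network $N$ with $L$ layers and integer capacities satisfies*

$$\nu(N)\ge4^{-L^2}\sqrt{F(N)}.$$

*For all integers $L\ge4$ and $F\ge1$ there is such a network with $F(N)=F$ and $\nu(N)\le2\lceil\sqrt F\,\rceil-1$.*

*Proof.* We may assume that $F(N)>0$. Apply Proposition 6 to a maximum flow. The result is feasible because $\sqrt{u_e}\le u_e$ for integer $u_e\ge0$. Moreover, $c_{L-2}\ge14^{-L^2/2}\ge4^{-L^2}$.

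For the second part, take $K_a$ with $a=\lceil\sqrt F\,\rceil$ and set the capacity of all but $F$ of its middle arcs to zero. Attach a path of $L-4$ arcs of capacity $F$ in front of its source, and use (2). □

With real capacities, the natural measure of loss is the ratio $F(N)/\nu(N)$. Section 2 shows that a prescribed layout can lose a factor of order $n^2$ on $n$ vertices and six layers. Reordering reduces the worst case to linear order.

**Corollary 5.** *Every network with $n$ vertices, $L$ layers and nonnegative real capacities satisfies $F(N)\le4^{L^2}n\,\nu(N)$. The order $n$ is best possible for every fixed $L\ge4$.*

*Proof.* A layered graph is bipartite, so it has $m\le n^2/4$ arcs. If $F(N)>0$, scale the capacities so that $F(N)=2m$. Rounding them down reduces each cut by at most $m$, and so leaves a flow of value at least $m$. Corollary 4 gives

$$\nu(N)\ge4^{-L^2}\sqrt m=4^{-L^2}\frac{F(N)}{2\sqrt m}\ge4^{-L^2}\frac{F(N)}{n}.$$

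By (2), the networks $K_a$, extended to $L$ layers as above, have ratio at least $a/2$ with $n=2a+L-2$. □

Corollary 1 shows that the factor in front of $\sqrt{F(N)}$ must tend to zero as $L$ grows. It must do so at least polynomially, even if only large values of $F(N)$ are considered.

**Proposition 7.** *For every $d\ge0$ there are networks $N$ with at most $10\cdot3^d$ layers, integer capacities and arbitrarily large $F(N)$ such that*

$$\nu(N)\le4\,(9/10)^{d/2}\sqrt{F(N)}.$$

*Proof.* Put $S_{0,j}=K_{3^j}$, and for $j\ge d+1$ let

$$S_{d+1,j}=\Gamma(S_{d,j},\,S_{d,j-1},\,S_{d,j-1},\,8).$$

By (2), Proposition 1 and induction on $d$,

$$F(S_{d,j})=(10/9)^d\,9^j,\qquad p(S_{d,j})\le4\cdot3^j.$$

Here Proposition 1 applies because $F(S_{d,j})-F(S_{d,j-1})=8F(S_{d,j-1})$.

A path in $S_{d+1,j}$ traverses at most three inserted copies and 14 lane arcs. By induction, paths in $S_{d,j}$ have at most $10\cdot3^d-7$ arcs. Make $S_{d,j}$ layered as in Section 3, apply (1), and let $j$ grow. □

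## 8. Conclusions

We have determined how much noncrossing flow a single-source, single-sink network with integer capacities is guaranteed to carry when its layers can be reordered freely. The answer has order $\sqrt F$ for each fixed $L\ge4$, and it is exactly $\min\{F,3\}$ when $L$ is unrestricted. Over a long planning horizon, an arbitrarily large ordinary flow therefore does not ensure that even four units can be scheduled without crossings.

We have not determined the best factor in front of $\sqrt F$. It lies between $4^{-L^2}$ and, by Proposition 7, $O(L^{-0.047})$. The lower bound is too small to be useful on practical instances. We also do not know whether a network with $\nu(N)\le3$ must have size exponential in $F(N)$, or whether the ratio $F(N)/\nu(N)$ remains $O(n)$ for unbounded $L$. Lastly, Proposition 1 relies on the directions of the rungs, and we leave open whether Corollary 1(ii) has an undirected counterpart.
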